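# Identification and Minimax Transfer from a Privileged Expert in Linear Bandits with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning from an expert who sees a hidden context. The mean reward is linear in the action, and the actions form a convex body with the origin in its interior. The expert is *reward-driven*: relative to a known reference density, it weights actions only by their mean rewards. Its rule is unknown and may change with the hidden context. Softmax, best-of-$m$ and satisficing experts are examples.

We prove that the confounded log of such an expert point-identifies the causal effect of every action, with no instrument, proxy or knowledge of the confounder's distribution. We then determine what a finite log is worth when the action set is a Euclidean ball and the reference is uniform. If the expert always secures a fraction $c\ne1/\sqrt2$ of its best mean reward, the optimal dimension-free loss from $n$ records is of order $n^{-\gamma}$, where $\gamma=\min\{\frac2\pi\arcsin c,\frac12\}$. For an agent without contexts, we also find the dimension-free minimax regret for every log size and horizon, up to one logarithmic factor.

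## 1 Introduction

An agent often inherits a log of contexts $W$, actions $A$ and rewards $Y$ from an expert who also saw a hidden context $U$. Since $U$ affects both the action and the reward, fitting the log can lead the agent to the wrong policy. Gong and Zhang (2023) handle this by bounding the causal effects and using the bounds to reduce exploration among finitely many arms. They leave continuous actions open.

Continuous actions look less promising. Each action has probability zero in the log, so the assumption-free bounds of Manski (1990) are vacuous. However, a continuous action set contains many actions with exactly the same mean reward. An expert who cares only about reward does not favor any of them, and so performs a randomized experiment within each level set. The level sets depend on $U$ and are never observed. We show that for linear rewards this hidden experiment is nevertheless enough to remove the confounding.

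We make three contributions. First, we prove that a reward-driven expert's log identifies all causal effects when the origin is an interior action. For a uniform reference on a convex body in $\mathbb R^d$ with gauge $\|\cdot\|$, the formula is

$$\mathbb E[Y\mid do(a),w]=\lim_{t\downarrow0}\ \mathbb E\left[\frac{Y\,\langle\nabla\|A\|,a\rangle}{\|A\|^{d}}\,\mathbf 1\{\|A\|>t\}\ \middle|\ W=w\right].$$

It does not involve the expert's rule. With noiseless rewards, even the joint law of all counterfactual rewards is identified.

Second, on the Euclidean ball with uniform reference, we find the minimax regret of transfer in the worst case over the dimension, up to a logarithmic factor. There is a phase transition when the expert's guaranteed fraction of its best reward crosses $1/\sqrt2$. Above it, the log gives the rate of full-information feedback. Below it, the exponent is $\frac2\pi\arcsin c$, and combining the log with exploration can be polynomially better than using either alone.

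Third, for an agent who sees $W$, we obtain regret bounds that are logarithmic in the size of the policy class and independent of $d$. They cover the experts above on the ball, and sufficiently selective softmax experts on any symmetric convex body.

### 1.1 Related work

Transfer through causal bounds was introduced by Zhang and Bareinboim (2017). Li and Pearl (2022) add a known confounder marginal, and Gong and Zhang (2023) and Gong, You and Zhang (2025) carry those bounds to contextual bandits. These papers allow arbitrary experts and reward mechanisms. Our assumptions are different, so our results do not contain theirs. Tennenholtz et al. (2021) extract linear constraints from confounded data for an agent who later sees the full context. Softmax demonstrators are standard in inverse reinforcement learning (Ziebart et al., 2008), and Hao et al. (2023) use them in bandits without a per-round hidden confounder.

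Our model is also a random-coefficient regression with self-selected regressors. Identification is known when regressors are independent of the coefficients (Beran and Millar, 1994), or when instruments are available (Masten and Torgovitsky, 2016). Self-selection among finitely many options is treated using distributional assumptions or exogenous covariates (Heckman and Honoré, 1990; Cherapanamjeri et al., 2023). Recent mixture methods require a discrete confounder (Saha et al., 2026; Jun and Zincenko, 2026).

The closest precedent we know is Goldberger (1981): with Gaussian regressors and one fixed coefficient vector, selection on the outcome only rescales the regression slope. Stoker (1986) also recovers a fixed index up to scale. When the coefficient and the selection rule vary with $U$, the scale varies too, and the averaged slope can point the wrong way. Our formula makes the scale equal to one for every rule.

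We borrow several techniques. The divergence theorem is used as in the gradient estimator of Flaxman et al. (2005). Our moment induction follows the proof of Helgason's (1965) support theorem. Complex analysis has produced similar rate transitions in other mixture problems (Polyanskiy et al., 2017; Polyanskiy and Wu, 2019). We also use Maurey's sampling argument (Pisier, 1981) and Assouad's hypercube method.

## 2 Preliminaries

*Causal model.* Let $d\ge2$, and let $\mathcal A\subset\mathbb R^d$ be compact and convex with nonempty interior. The contexts $(W,U)$ have an arbitrary unknown joint law on standard Borel spaces. The expert sees both and chooses $A\in\mathcal A$. The log consists of $n$ independent copies of $(W,A,Y)$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 2.1** *The origin is interior to $\mathcal A$. Rewards lie in $[-1,1]$. There is a vector $\theta=\theta(W,U)$ such that $\mathbb E[Y\mid W,U,A]=\langle\theta,A\rangle$, both in the log and under interventions on $A$.*

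In particular, $|\langle\theta,a\rangle|\le1$ on $\mathcal A$, so $\theta$ is bounded. The causal effect is $\mathbb E[Y\mid do(a),w]=\langle\mathbb E[\theta\mid W=w],a\rangle$. The gauge of $\mathcal A$ is $\|a\|=\inf\{s>0:a\in s\mathcal A\}$. It is differentiable almost everywhere.

*Expert.* Fix a known reference density $p_0$ on $\mathcal A$ that is bounded away from zero.

**Assumption 2.2** *The expert is reward-driven: given $(W,U)=(w,u)$, its action has density $\varphi_{w,u}(\langle\theta,a\rangle)\,p_0(a)$ for an unknown, jointly measurable $\varphi\ge0$.*

Softmax choice has $\varphi(y)\propto e^{\beta y}$. Satisficing has $\varphi(y)\propto\mathbf 1\{y\ge y_0\}$. Keeping the best of $m$ reference draws also qualifies, as does any mixture of these rules. All parameters may depend on $(w,u)$.

*Bandit.* Each of $T$ online rounds draws fresh contexts. A policy $\pi:\mathcal W\to\mathcal A$ has value $V(\pi)=\mathbb E\langle\theta,\pi(W)\rangle$. The regret $Reg(T)$ against a class $\Pi$ is $T\max_{\pi\in\Pi}V(\pi)$ minus the agent's expected total reward. An agent without contexts competes with all fixed actions, and we then write $\bar\theta=\mathbb E\theta$.

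**Example.** Let $\mathcal A$ be the unit disc. With probability $1/3$, $\theta=e_1$ and the expert is uniform on $\{a_1\ge0.9\}$. Otherwise, $\theta=-e_1$ and the expert is uniform on the disc. Then $\mathbb EA_1>0$ and $\mathbb E[YA_1]\ge0.27-1/6>0$. The expert's mean action and the least-squares slope both point along $e_1$. Yet $\bar\theta=-e_1/3$, so $e_1$ is the agent's worst action.

## 3 Transfer Learning via Causal Identification

All proofs are in Appendix A.

### 3.1 Causal effects from a confounded log

**Identification.** A quantity is identified if any two models that satisfy the assumptions and share the law of $(W,A,Y)$ give it the same value.

**Theorem 3.1** *Suppose Assumptions 2.1 and 2.2 hold.*

1. *The vector $\mathbb E[\theta\mid W]$, and hence every causal effect, is identified.*
2. *Suppose also that $Y=\langle\theta,A\rangle+\xi$ with $\xi$ independent of $(W,U,A)$. If the law of $\xi$ is known, or if $\mathbb P(|A|<t)>0$ for all $t>0$, then the conditional law of $\theta$ given $W$ is identified.*

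Part 2 recovers the distribution of the reward-relevant part of the hidden context, so this distribution need not be supplied as prior knowledge.

**Causal bounds.** From now on $p_0$ is uniform. For $t\in(0,1)$, define

$$Z_t=Y\,\|A\|^{-d}\,\nabla\|A\|\ \mathbf 1\{\|A\|>t\}.$$

**Theorem 3.2** *Under Assumptions 2.1 and 2.2 with uniform reference,*

$$\mathbb E[Z_t\mid W,U]=\Big(1-t^{1-d}\,\mathbb P(\|A\|\le t\mid W,U)\Big)\,\theta. \tag{1}$$

*Consequently, every policy satisfies*

$$\big|V(\pi)-\mathbb E\langle Z_t,\pi(W)\rangle\big|\le t^{1-d}\,\mathbb P(\|A\|\le t), \tag{2}$$

*and the right side tends to zero as $t\downarrow0$. Both statements also hold conditionally on $W$.*

The center and the width of the bounds (2) are expectations of bounded functions of one record. They can therefore be estimated without any model of the expert's rule.

**Proposition 3.1** *Identification of $\bar\theta$ fails for every convex body that does not contain the origin, even with noiseless linear rewards and a reward-driven expert. It also fails on the unit ball if Assumption 2.2 is replaced by $\langle\theta,A\rangle\ge c|\theta|$, for any $c\in(0,1)$.*

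Continuity of the action set matters too. With finitely many arms of distinct mean rewards, every expert is reward-driven, so the assumption carries no information.

### 3.2 Transfer learning in linear bandit

Let $\mathcal A$ be the Euclidean unit ball. For $c\in(0,1)$, call the expert *$c$-competent* if, almost surely, $\theta\ne0$ and $\langle\theta,A\rangle\ge c|\theta|$. We assume that $c$ is known and that $c\ne1/\sqrt2$. Set

$$\gamma=\min\Big\{\frac2\pi\arcsin c,\ \frac12\Big\},\qquad \lambda_0=\frac1{1-c^2}.$$

**Estimation error.** The weight in $Z_t$ can be as large as $c^{-d}$. We replace it by a weight whose second moment is bounded independently of $d$, at the price of a small bias.

**Lemma 3.1** *For every $N\ge1$ there is a function $\psi_N:[0,\infty)\to\mathbb R$, depending only on $c$ and $N$, with the following property. If $L$ is exponential with rate $\lambda\ge\lambda_0$, then*

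$$\big|1-(1-\lambda^{-1})\,\mathbb E\psi_N(L)\big|\le2N^{-\gamma},\qquad \sqrt{\mathbb E\psi_N(L)^2}\le M_N:=\frac{3N^{1/2-\gamma}}{|1-2c^2|}.$$

For each record, draw an independent $G\sim\mathrm{Gamma}(\frac{d+1}2,1)$ and form

$$Z=Y\,\psi_N\big(G(1-|A|^2)\big)\,A. \tag{3}$$

**Proposition 3.2** *For a $c$-competent reward-driven expert on the ball, $\mathbb E|Z|^2\le M_N^2$ and*

$$\mathbb E[Z\mid W,U]=\theta-\mathbb E[vA\mid W,U],$$

*where $v$ is an unobserved scalar random variable with $|v|\le2N^{-\gamma}/c$.*

The bias is thus an average of expert actions with small coefficients. It lies close to the span of a few logged actions, and the agent can correct it by exploring that span.

---

**Algorithm 1** Transfer learning in linear bandit

**Input:** a log of size $n$, competence $c$, horizon $T$, an integer $0\le D\le n$

1. Set $N=n/\max\{D,1\}$, and let $\hat\theta$ be the average of (3) over the log.
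2. If $D=0$, play a maximizer of $\langle\hat\theta,a\rangle$ in every round.
3. Otherwise, run LinUCB on the unit ball of $\mathcal S=\mathrm{span}\{\hat\theta,A_1,\dots,A_D\}$.

---

**Regret.** Let $\mathfrak M_{d,c}$ be the set of instances without $W$ on the unit ball of $\mathbb R^d$ that satisfy Assumptions 2.1 and 2.2, with uniform reference and a $c$-competent expert. Define

$$\rho(n,T)=\begin{cases}T\,n^{-\gamma},&T\le n^{2\gamma},\\[2pt] \sqrt T\,\big(Tn^{-2\gamma}\big)^{1/(3-2\gamma)},&n^{2\gamma}\le T\le n^3,\\[2pt] T/\sqrt n,&T\ge n^3.\end{cases}$$

For $c>1/\sqrt2$, all three expressions equal $T/\sqrt n$. In the next two theorems, $n,T\ge1$ and expectations include the log.

**Theorem 3.3** *There is a choice of $D$, depending only on $(c,n,T)$, such that for every $d$ and every instance in $\mathfrak M_{d,c}$, Algorithm 1 satisfies*

$$\mathbb E[Reg(T)]\le C_c\,\rho(n,T)\log(2T).$$

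*The constant $C_c$ depends only on $c$. With $D=0$, the regret is at most $C_cTn^{-\gamma}$.*

**Theorem 3.4** *For every $(c,n,T)$ there is a dimension $d$ in which every algorithm has an instance in $\mathfrak M_{d,c}$ with*

$$\mathbb E[Reg(T)]\ge C'_c\,\rho(n,T),$$

*where $C'_c>0$ depends only on $c$. This holds even if the agent is told that the expert draws uniformly from the actions of mean reward at least $c/2$.*

Taking $T=1$ shows that $n^{-\gamma}$ is the optimal dimension-free loss of an action chosen from the log alone. For $c>1/\sqrt2$, it is the rate obtained by observing all $n$ hidden vectors $\theta_i$. The transition concerns the worst case over dimensions. In a fixed dimension, Theorem 3.2 with $t<c$ gives the rate $c^{-d}/\sqrt n$.

### 3.3 Transfer learning in partially observable contextual bandit

Now let the agent see $W$, and let $\Pi$ be finite. For $\delta\in(0,1)$, set $\ell=\log(2|\Pi|/\delta)$. Split the log into $\lceil8\ell\rceil$ blocks of size $N=\lfloor n/\lceil8\ell\rceil\rfloor$. Estimate $V(\pi)$ by the median of the block averages of $\langle Z,\pi(W)\rangle$, and play the policy with the largest estimate. If $N=0$, play any policy.

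**Theorem 3.5** *Suppose Assumptions 2.1 and 2.2 hold with uniform reference. Each bound below holds with probability at least $1-\delta$ over the estimates.*

1. *If $\mathcal A$ is the unit ball, the expert is $c$-competent and $Z$ is given by (3), then $Reg(T)\le C_c\,T(\ell/n)^\gamma$.*
2. *Let $\mathcal A$ be any origin-symmetric convex body. Suppose that $\theta\neq0$ and that the expert's density is proportional to $\exp\big(\beta\langle\theta,a\rangle/\max_{b\in\mathcal A}\langle\theta,b\rangle\big)$, with unknown $\beta=\beta(W,U)\ge\beta_0\ge4d$. With $Z=Z_{1/2}$ and an absolute constant $C$,*

$$Reg(T)\le C\,T\big(\sqrt{\ell/n}+e^{-\beta_0/4}\big).$$

**Function approximation.** If the causal effect belongs to a finite class $\mathcal F$, take $\Pi$ to be the greedy policies of $\mathcal F$. Theorem 3.5 then bounds the regret against the optimal policy in terms of $\log|\mathcal F|$, with no exploration and no factor for the size of the action set.

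Table 1 collects the results for an agent without contexts.

| Information used | $c>1/\sqrt2$ | $c<1/\sqrt2$ |
|---|---|---|
| Online rewards only | $T$ | $T$ |
| Log only | $T/\sqrt n$ | $T\,n^{-\frac2\pi\arcsin c}$ |
| Both | $T/\sqrt n$ | $\rho(n,T)$, up to $\log(2T)$ |

Table 1: Minimax regret over $\mathfrak M_{d,c}$ in the worst case over $d$, with constants depending on $c$ omitted.

## 4 Conclusion

For linear rewards on a convex body around the origin, a reward-driven expert's log identifies the causal effects, whatever the law of the hidden context. On the ball, the expert's competence determines the dimension-free value of that log.

The results require a known reference density and exclude a reward intercept that depends on the hidden context. The exact rate at $c=1/\sqrt2$, sharp rates on other convex bodies, and sharp bounds for nonlinear rewards remain open.

## A Deferred Proofs

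We drop the subscripts of $\varphi_{w,u}$.

### A.1 Proof of Theorem 3.1

We first record an integrability bound. For each compact $B\subset\operatorname{int}\mathcal A$, there is a constant $C_B$, independent of the contexts, such that

$$\Big|\int_0^{\langle\theta,a\rangle}\varphi(y)\,dy\Big|\le C_B|\theta|\qquad(a\in B). \tag{4}$$

This is trivial for $\theta=0$. Otherwise, note that the segments $[0,a]$ with $a\in B$ stay a fixed distance from $\partial\mathcal A$. Every hyperplane meeting such a segment therefore cuts $\mathcal A$ in $(d-1)$-volume at least some $s_B>0$. Integrating the expert's density over the slices perpendicular to $\theta$ gives

$$1\ge(\inf p_0)\,s_B\,|\theta|^{-1}\Big|\int_0^{\langle\theta,a\rangle}\varphi\Big|,$$

which proves (4).

Condition on $W=w$ and put $R=\langle\theta,A\rangle$. For a monomial $P$ and an integer $j\ge0$, define the integrable function

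$$F_{P,j}(a)=\mathbb E\big[P(\theta)\,\langle\theta,a\rangle^j\,\varphi(\langle\theta,a\rangle)\big].$$

If $p$ is the density of the logged action, then

$$F_{1,j}(a)=\mathbb E[R^j\mid A=a]\,\frac{p(a)}{p_0(a)}\quad\text{a.e.},\qquad \mathbb EP(\theta)=\int_{\mathcal A}F_{P,0}\,p_0. \tag{5}$$

For $j\ge1$ and $a\in\operatorname{int}\mathcal A$, the substitution $y=s\langle\theta,a\rangle$ gives

$$\int_0^1F_{P,j}(sa)\,\frac{ds}s=\mathbb E\Big[P(\theta)\int_0^{\langle\theta,a\rangle}y^{j-1}\varphi(y)\,dy\Big].$$

Fubini's theorem applies by (4). The inner integral has weak gradient $\theta\langle\theta,a\rangle^{j-1}\varphi(\langle\theta,a\rangle)$, whose $L^1$ norm is bounded uniformly in the contexts. Hence, in the weak sense on $\operatorname{int}\mathcal A$,

$$F_{\theta_iP,\,j-1}(a)=\frac{\partial}{\partial a_i}\int_0^1F_{P,j}(sa)\,\frac{ds}s. \tag{6}$$

Changing $F_{P,j}$ on a null set changes the radial integral only on a null set. Applying (6) $k$ times and using (5), we see that $p$ and $\mathbb E[R^k\mid A]$ determine all moments of $\theta$ of degree $k$.

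Since $\mathbb E[R\mid A]=\mathbb E[Y\mid A]$, the case $k=1$ proves part 1.

For part 2, the noise $\xi$ is bounded. Its moments are either known or given by $\mathbb E\xi^k=\lim_{t\downarrow0}\mathbb E[Y^k\mid |A|<t]$, computed without conditioning on $W$. The identity

$$\mathbb E[Y^k\mid W,A]=\sum_{j=0}^k\binom kj\mathbb E[R^j\mid W,A]\,\mathbb E\xi^{k-j}$$

then determines every $\mathbb E[R^k\mid W,A]$ recursively. All conditional moments of $\theta$ follow, and they determine its law because $\theta$ is bounded. $\square$

### A.2 Proof of Theorem 3.2

Fix the contexts and absorb the constant $p_0$ into $\varphi$. Suppose first that $\varphi$ is continuous, with antiderivative $\Phi$. Write $a=sx$ with $x\in\partial\mathcal A$, and let $\mathbf n(x)$ be the outer unit normal. Then, almost everywhere,

$$da=s^{d-1}\langle x,\mathbf n\rangle\,ds\,dS(x),\qquad\nabla\|a\|=\mathbf n/\langle x,\mathbf n\rangle.$$

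Integrating in $s$ and applying the divergence theorem gives

$$\begin{aligned}\int_{\mathcal A\setminus t\mathcal A}\frac{\langle\theta,a\rangle\nabla\|a\|}{\|a\|^d}\,\varphi(\langle\theta,a\rangle)\,da&=\int_{\partial\mathcal A}\int_t^1\langle\theta,x\rangle\,\varphi(s\langle\theta,x\rangle)\,ds\ \mathbf n\,dS\\&=\int_{\partial\mathcal A}\big[\Phi(\langle\theta,x\rangle)-\Phi(t\langle\theta,x\rangle)\big]\,\mathbf n\,dS\\&=\theta\int_{\mathcal A}\varphi(\langle\theta,a\rangle)\,da-t^{1-d}\,\theta\int_{t\mathcal A}\varphi(\langle\theta,a\rangle)\,da.\end{aligned}$$

The first and last expressions are continuous in the $L^1(\mathcal A)$ norm of $\varphi(\langle\theta,\cdot\rangle)$. Their equality therefore extends to every admissible $\varphi$ by approximation. This is (1), and (2) follows from $|\langle\theta,\pi(W)\rangle|\le1$.

For the limit, let $r=\max_{\mathcal A}|a|$. Hyperplane sections of $t\mathcal A$ have volume at most $Ct^{d-1}$, where $C$ depends only on $\mathcal A$. So, for $\theta\ne0$,

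$$t^{1-d}\,\mathbb P(\|A\|\le t\mid W,U)\le\frac C{|\theta|}\int_{-tr|\theta|}^{tr|\theta|}\varphi(y)\,dy.$$

By (4), the right side is uniformly bounded for small $t$ and tends to zero. For $\theta=0$, the left side equals $t$. Dominated convergence completes the proof. $\square$

### A.3 Proof of Proposition 3.1

If $0\notin\mathcal A$, a nonempty open set of unit vectors $\omega$ satisfies $\langle\omega,a\rangle>0$ on $\mathcal A$. Take two of them. For either one, let $A$ be uniform, let $Y$ be independent and uniform on $[\eta,2\eta]$, and set $U=\theta=Y\omega/\langle\omega,A\rangle$.

Then $Y=\langle\theta,A\rangle$, and all rewards lie in $[-1,1]$ for small $\eta$. Given $\theta$, the density of $A$ is proportional to $\langle\theta,a\rangle\mathbf 1\{\eta\le\langle\theta,a\rangle\le2\eta\}$, so the expert is reward-driven. The two logs have the same law, but $\bar\theta$ is a positive multiple of $\omega$.

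For the second claim, let the expert always play $e_1$, let $Y\in\{\pm1\}$, and compare the two constant vectors $\theta=ce_1\pm\sqrt{1-c^2}\,e_2$. $\square$

### A.4 Proof of Lemma 3.1

If $c>1/\sqrt2$, take $\psi_N(x)=e^x$. Then $\mathbb E\psi_N(L)=\lambda/(\lambda-1)$ and $\mathbb E\psi_N(L)^2=\lambda/(\lambda-2)\le1/(2c^2-1)$, as required.

Now let $c<1/\sqrt2$, so that $1<\lambda_0<2$. Define

$$\zeta(s)=\frac{2s}{\lambda_0}-1,\qquad J(z)=\cosh\Big(\frac{\log N}{\pi}\arccos z\Big).$$

The two boundary values of the principal $\arccos$ on $[1,\infty)$ are purely imaginary and opposite. Since $\cosh$ is even, $J$ is analytic on $\mathbb C\setminus(-\infty,-1]$. Also $0\le\operatorname{Re}\arccos z\le\pi$, and $\operatorname{Re}\arccos z\le\pi/2$ when $\operatorname{Re}z\ge0$. Hence

$$|J|\le1\text{ on }[1,\infty),\qquad|J|\le\sqrt N\text{ on }\{\operatorname{Re}z\ge0\},\qquad|J|\le N\text{ everywhere}. \tag{7}$$

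Because $\zeta(1)=1-2c^2=\cos(\pi\gamma)$, we also have

$$J(\zeta(1))\ge\tfrac12N^\gamma,\qquad J(-\zeta(1))\ge\tfrac12N^{1-\gamma}. \tag{8}$$

Set

$$g(s)=\frac{J(\zeta(s))}{J(\zeta(1))},\qquad F(s)=\frac{1-g(s)}{s-1}.$$

The singularity of $F$ at $1$ is removable, so $sF(s)$ is bounded and analytic on $\operatorname{Re}s\ge\lambda_0/2$. On the boundary line, $|s/(s-1)|\le1/(1-2c^2)$ and $|1-g|\le3N^{1/2-\gamma}$. The maximum principle for bounded analytic functions gives $|sF(s)|\le M_N$ throughout the half-plane.

Thus $F$ is uniformly square-integrable on vertical lines in this half-plane. By the Paley–Wiener theorem, $F(s)=\int_0^\infty\psi_N(x)e^{-sx}dx$ for a function $\psi_N$ with $\psi_N(x)e^{-\lambda_0x/2}\in L^2$. It is real because $F$ is real on the real axis.

For $\lambda\ge\lambda_0$, we have $\mathbb E\psi_N(L)=\lambda F(\lambda)$. Therefore $1-(1-\lambda^{-1})\mathbb E\psi_N(L)=g(\lambda)$, which has modulus at most $2N^{-\gamma}$ by (7) and (8). Finally, Plancherel's identity gives

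$$\mathbb E\psi_N(L)^2=\frac\lambda{2\pi}\int_{\mathbb R}|F(\lambda/2+it)|^2dt\le\frac{\lambda M_N^2}{2\pi}\int_{\mathbb R}\frac{dt}{\lambda^2/4+t^2}=M_N^2.\qquad\square$$

### A.5 Proof of Proposition 3.2

Let $\omega=\theta/|\theta|$ and $H=\langle\omega,A\rangle\in[c,1)$. Condition on $(W,U,H)$. By Assumption 2.2,

$$A=H\omega+B,\quad\text{with $B$ uniform in the ball of radius $\sqrt{1-H^2}$ in $\omega^\perp$}. \tag{9}$$

With $m=(d-1)/2$ and $\lambda=1/(1-H^2)\ge\lambda_0$, this gives

$$\mathbb P(1-|A|^2>x\mid W,U,H)=(1-\lambda x)_+^{m}\qquad(x\ge0). \tag{10}$$

So $\lambda(1-|A|^2)$ is $\mathrm{Beta}(1,m)$. The product of independent $\mathrm{Beta}(1,m)$ and $\mathrm{Gamma}(m+1,1)$ variables is standard exponential. Hence $L=G(1-|A|^2)$ is exponential with rate $\lambda$ in every dimension. Lemma 3.1 now gives $\mathbb E|Z|^2\le M_N^2$.

Replacing $B$ by $-B$ preserves its law, the value of $L$ and the mean reward $|\theta|H$. Therefore

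$$\mathbb E[Z\mid W,U,H]=H^2\,\mathbb E[\psi_N(L)\mid H]\ \theta=(1-g)\theta.$$

Here $g$ is a function of $H$, and $|g|\le2N^{-\gamma}$ because $H^2=1-\lambda^{-1}$. Since $\mathbb E[A\mid W,U,H]=H\omega$, the claim holds with $v=g|\theta|/H$. $\square$

### A.6 Proof of Theorem 3.3

By Proposition 3.2, $\bar\theta=\mathbb EZ+\mathbb E[vA]$ and $\mathbb E|\hat\theta-\mathbb EZ|\le M_N/\sqrt n$.

If $D=0$, then $N=n$. The loss per round is at most $2|\hat\theta-\bar\theta|$, whose expectation is at most $C_cn^{-\gamma}$.

If $D\ge1$, the subspace $\mathcal S$ contains $\hat\theta+D^{-1}\sum_{i\le D}v_iA_i$. Since $N=n/D$,

$$\mathbb E\operatorname{dist}(\bar\theta,\mathcal S)\le\frac{M_N}{\sqrt n}+\frac{2N^{-\gamma}}{c\sqrt D}\le C_c\,D^{\gamma-1/2}n^{-\gamma}.$$

Restricting actions to $\mathcal S$ loses at most this distance per round. On a $k$-dimensional unit ball, with rewards in $[-1,1]$ and parameter norm at most one, LinUCB has expected regret $O(k\sqrt T\log(2T))$ (Lattimore and Szepesvári, 2020, Corollary 19.3). Consequently,

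$$\mathbb E[Reg(T)]\le C_c\big(D\sqrt T\log(2T)+T\,D^{\gamma-1/2}n^{-\gamma}\big).$$

Without the logarithm, the two terms are equal at $D_*=(Tn^{-2\gamma})^{1/(3-2\gamma)}$. This value lies in $[1,n]$ exactly when $n^{2\gamma}\le T\le n^3$. Choose $D=0$, $D=\lfloor D_*\rfloor$ and $D=n$ in the three regimes, respectively. $\square$

### A.7 Proof of Theorem 3.4

Write $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. For $\sigma\in\{\pm1\}^D$, let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped.

**Lemma A.1** *Consider instances on the unit ball, indexed by $\sigma$, with $Y\in\{\pm1\}$, $\bar\theta=\Delta\sum_{i\le D}\sigma_ie_i$ and $|\bar\theta|\le1/2$. Suppose that the logs of $\sigma$ and $\sigma^i$ always satisfy $\mathsf h^2\le1/16$, and that $\Delta\le\frac1{10}\sqrt{D/T}$. Then every algorithm has expected regret at least $\Delta T\sqrt D/2$ on some instance.*

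*Proof.* Let $P_\sigma$ be the joint law of the log and the online interaction, and put $h_{\sigma,i}=\mathsf h(P_\sigma,P_{\sigma^i})$. Compare both laws with the hybrid that uses the log of $\sigma$ and the online rewards of $\sigma^i$.

Two sign variables with means $x,x'\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(x-x')^2$. The triangle inequality, the bound $\mathsf h^2\le\mathrm{KL}$ and the chain rule give

$$\sum_ih_{\sigma,i}^2\le\frac D8+\frac{32}3\Delta^2\,\mathbb E_\sigma\sum_{t,i}a_{t,i}^2\le\frac D4.$$

Let $S_i=\sum_ta_{t,i}$, so that $\sum_iS_i^2\le T^2$. By Cauchy–Schwarz,

$$|\mathbb E_\sigma S_i-\mathbb E_{\sigma^i}S_i|\le h_{\sigma,i}\sqrt{2\mathbb E_\sigma S_i^2+2\mathbb E_{\sigma^i}S_i^2}.$$

A second application bounds the expected total reward, averaged over $\sigma$:

$$\frac\Delta2\operatorname*{avg}_\sigma\sum_i\sigma_i(\mathbb E_\sigma S_i-\mathbb E_{\sigma^i}S_i)\le\frac\Delta2\sqrt{D/4}\,\sqrt{4T^2}=\frac{\Delta T\sqrt D}2.$$

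The optimal total reward is $\Delta T\sqrt D$. $\square$

With an empty log, $D=25T$ and $\Delta=1/(2\sqrt D)$, this proves the first row of Table 1.

The next lemma gives a perturbation of an exponential mixture that is hard to detect but moves the causal effect.

**Lemma A.2** *Let $c<1/\sqrt2$ and $N\ge1$. There are a probability measure $\mu$ on $[\lambda_0,\infty)$ and a function $\kappa$ with $|\kappa|\le1$ such that*

$$\int\frac{\lambda\,\kappa(\lambda)}{\lambda-1}\,d\mu\ge\frac{N^{-\gamma}}8,\qquad\int_0^\infty\frac{q(x)^2}{p(x)}\,dx\le\frac1{2N},$$

*where $p(x)=\int\lambda e^{-\lambda x}d\mu$ and $q(x)=\int\kappa(\lambda)\lambda e^{-\lambda x}d\mu$.*

*Proof.* With $J$ and $\zeta$ from Section A.4, define

$$K(s)=\frac{J(-\zeta(s))}{N\big(1+\sqrt{1-\zeta(s)}\big)^2},\qquad s\in\mathbb C\setminus[\lambda_0,\infty).$$

This function is analytic, is real on $(-\infty,\lambda_0)$, and has continuous boundary values on each side of the cut. The principal square root has nonnegative real part, so (7) gives

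$$|K(s)|\le\frac1{1+|1-\zeta(s)|}.$$

On the line $\operatorname{Re}s=\lambda_0/2$, the bound gains a factor $N^{-1/2}$. By (8), $K(1)\ge N^{-\gamma}/8$.

Since $K$ vanishes at infinity, Cauchy's formula around the cut gives

$$K(s)=\int_{\lambda_0}^\infty\frac{\lambda}{\lambda-s}\,d\nu(\lambda),\qquad d\nu=\frac{\operatorname{Im}K(\lambda+i0)}{\pi\lambda}\,d\lambda.$$

The total variation of $\nu$ is at most $\frac1\pi\int_1^\infty\frac{dz}{z(z+1)}<\frac12$. Let $\mu$ be $|\nu|$ plus an atom at $\lambda_0$ that brings the total mass to one, and let $\kappa=d\nu/d\mu$. The first integral in the lemma is then $K(1)$.

For $\operatorname{Re}s<\lambda_0$, we have $\int_0^\infty q(x)e^{sx}dx=K(s)$. By Plancherel's identity,

$$\int_0^\infty q(x)^2e^{\lambda_0x}dx\le\frac1{2\pi N}\int_{\mathbb R}\frac{dt}{1+(2t/\lambda_0)^2}=\frac{\lambda_0}{4N}.$$

The atom gives $p(x)\ge\frac12\lambda_0e^{-\lambda_0x}$, and the second inequality follows. $\square$

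We now construct the hard instances. In all of them, $Y\in\{\pm1\}$, $c/2<|\theta|\le1/2$, and the expert is uniform on the cap $\{a:\langle\theta,a\rangle\ge c/2\}$. The expert is therefore reward-driven and $c$-competent.

**Step 1: the bound $T/\sqrt n$.** Take $D=T$ and $d=D+1$. Let $\theta=(2\sqrt D)^{-1}\sum_{i\le D}s_ie_i$, where the $s_i$ are independent signs with means $b\sigma_i$ and $b=1/(6\sqrt n)$.

Even if every $\theta$ in the log is revealed, neighboring logs satisfy $\mathsf h^2\le2nb^2<1/16$. Lemma A.1 with $\Delta=b/(2\sqrt D)$ gives regret at least $T/(24\sqrt n)$. This proves the theorem when $c>1/\sqrt2$ or $T\ge n^3$.

**Step 2: instances for $c<1/\sqrt2$.** Fix $1\le D\le n$, $\eta\in(0,1/6]$ and $d>D+2$. Take $\mu,\kappa$ from Lemma A.2 with $N=n/D$.

Draw, independently, $I$ uniform on $\{1,\dots,D\}$, $\lambda\sim\mu$, and $X$ uniform on $[c/4,c/2]$. Put $y=\sqrt{1-1/\lambda}\in[c,1)$. Given these variables, draw a sign $S$ with mean $\eta\sigma_I\kappa(\lambda)$ and an independent uniform unit vector $\omega'\perp e_I$. Set

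$$\omega=\frac{SX}y\,e_I+\sqrt{1-X^2/y^2}\ \omega',\qquad\theta=\frac c{2y}\,\omega.$$

The expert's cap is $\{\langle\omega,a\rangle\ge y\}$. Since $y^{-2}=\lambda/(\lambda-1)$, we have $\bar\theta=\Delta\sum_i\sigma_ie_i$ with

$$\Delta=\frac{3c^2\eta}{16D}\int\frac{\lambda\kappa(\lambda)}{\lambda-1}\,d\mu.$$

By varying $\eta$, we obtain every $\Delta\in(0,\,c^2N^{-\gamma}/(256D)]$.

**Step 3: the information in one record.** Reveal $I$ to the agent. Given $I$, the law of $(A,Y)$ is invariant under rotations that fix $e_I$. The record can therefore be generated, without knowing $\sigma$, from

$$\big(I,\ \langle A,e_I\rangle,\ L_d,\ Y\big),\qquad L_d=\tfrac{d-1}2(1-|A|^2).$$

We claim that, as $d\to\infty$, this vector converges in total variation to $(I,SX,L,Y_0)$. Here $L$ is conditionally exponential with rate $\lambda$, and $Y_0$ is an independent sign with mean $c/2$.

To see this, condition on $(I,S,\lambda)$ and use (9). The height $H$ has density proportional to $(1-h^2)^{(d-1)/2}$ on $[y,1]$, so $H\to y$ in probability. Given $H$, the variables $L_d$ and $Y$ are independent, and $Y$ has mean $cH/(2y)$. By (10) and Scheffé's lemma, $(L_d,Y)$ converges in total variation to $(L,Y_0)$. Next,

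$$\langle A,e_I\rangle=\frac{SXH}y+\sqrt{1-X^2/y^2}\ B_1,$$

where $B_1$ is the coordinate of $B$ along the projection of $e_I$ onto $\omega^\perp$. We have $B_1\to0$ in probability, and $X$ is independent of $(H,|B|,B_1,Y)$.

As $(H,B_1)\to(y,0)$, the displayed function of $X$ converges to $X\mapsto SX$ in $C^1[c/4,c/2]$. Its conditional law given $(H,|B|,B_1,Y)$ thus converges in total variation to the law of $SX$. Integrating over $(I,S,\lambda)$ proves the claim.

In the limit, $X$ and $Y_0$ are independent of the rest and carry no information about $\sigma$. The triple $(I,S,L)$ has density $(p(x)+s\eta\sigma_iq(x))/(2D)$ at $(i,s,x)$. Flipping one coordinate of $\sigma$ gives

$$\mathsf h^2=\frac1D\int\big(\sqrt{p+\eta q}-\sqrt{p-\eta q}\big)^2\le\frac{2\eta^2}D\int\frac{q^2}p\le\frac{\eta^2}n.$$

There are finitely many $\sigma$, and $\mathsf h^2$ is subadditive over independent records. So for large enough $d$, all neighboring logs satisfy $\mathsf h^2\le2\eta^2<1/16$.

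**Step 4: the regret.** Choose $\eta$ so that $\Delta=\min\{c^2N^{-\gamma}/(256D),\ \frac1{10}\sqrt{D/T}\}$, and then choose $d$ as in Step 3. Lemma A.1 gives regret at least

$$\frac12\min\Big\{\frac{c^2}{256}\,T\,D^{\gamma-1/2}n^{-\gamma},\ \frac{D\sqrt T}{10}\Big\}.$$

Take $D=1$ when $T\le n^{2\gamma}$, and $D=\lfloor D_*\rfloor$ when $n^{2\gamma}\le T\le n^3$. In both cases the bound is at least $C'_c\,\rho(n,T)$. $\square$

### A.8 Proof of Theorem 3.5

Both bounds are trivial if $N=0$, so let $N\ge1$. Suppose that, for every policy, $\langle Z,\pi(W)\rangle$ has bias at most $\varepsilon$ and second moment at most $M^2$.

By Chebyshev's inequality, each block average is within $2M/\sqrt N$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-\ell}$. After a union bound over $\Pi$, with probability at least $1-\delta$,

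$$Reg(T)\le2T\big(\varepsilon+2M/\sqrt N\big).$$

For part 1, Proposition 3.2 gives $\varepsilon=2N^{-\gamma}/c$ and $M=M_N$. Since $N$ is of order $n/\ell$, the claim follows.

For part 2, fix the contexts and let $a^*$ maximize $\langle\theta,a\rangle$ on $\mathcal A$. For $s\in(0,1)$, translation by $(1-s)a^*$ maps $s\mathcal A$ into $\mathcal A$ and multiplies the expert's density by $e^{\beta(1-s)}$. Hence

$$\mathbb P(\|A\|\le s\mid W,U)\le e^{-\beta(1-s)}.$$

By (2), we may take $\varepsilon=2^{d-1}e^{-\beta_0/2}\le e^{-\beta_0/4}$.

Symmetry of $\mathcal A$ gives $|\langle\nabla\|A\|,\pi(W)\rangle|\le1$. Also $s^{-2d}\le e^{3d(1-s)}$ on $[\frac12,1]$, and $1-\|A\|$ is stochastically dominated by an exponential variable of rate $\beta_0$. Therefore

$$\mathbb E\langle Z_{1/2},\pi(W)\rangle^2\le\mathbb E\,e^{3d(1-\|A\|)}\le\frac{\beta_0}{\beta_0-3d}\le4.$$

Taking $M=2$ completes the proof. $\square$
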